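\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\play}{\mathit{play}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\val}{\mathit{val}}
\newcommand{\spe}{\mathit{SPE}}

\title{Iterated Elimination of Weakly Dominated Strategies\\
in Well-Founded Games: Direct Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Simon proved two theorems on iterated elimination of weakly
dominated strategies in well-founded games, that is, games with perfect
information that have no infinite plays. We give short, self-contained
proofs of both.

Their main theorem assumes that a subgame perfect equilibrium exists and
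that in each subgame all such equilibria have the same outcome. It states
that some, possibly transfinite, elimination leaves a single outcome and
retains all subgame perfect equilibria. We define the elimination
explicitly and justify it by one comparison of two plays, with no
transfinite induction beyond the definition of the rank of a node.

The second theorem states that a strictly competitive well-founded game
with at most $m$ outcomes is solved by $m-1$ rounds of maximal
elimination, provided it is WD-admissible. Here we shorten Ewerhart's
argument. In a separate step we show that WD-admissibility can be dropped,
which answers a question of Apt and Simon.
\end{abstract}

\section{Introduction}

The subject of this paper is the iterated elimination of weakly dominated
strategies (IEWDS) in games with perfect information whose trees may be
infinite but whose plays are finite. Such games are called well-founded
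\cite{AS21}.

For finite games the link between IEWDS and backward induction goes back
to Gale \cite{Gal53}. When there are no ties, a suitable elimination leads
to a game that is trivial (it has one outcome) and contains the subgame
perfect equilibrium. The argument is outlined in
\cite[pages 108--109]{OR94} and \cite[pages 48--49]{Bat97}, and worked out
in \cite[Section 7]{AS22}. A second result for finite games is due to
Ewerhart \cite{Ewe02}, with another proof in \cite{Ost05}: a strictly
competitive game with $m$ outcomes becomes trivial after $m-1$ rounds in
which all weakly dominated strategies are removed.

Apt and Simon \cite{AS23} carried both results over to well-founded games.
Their main theorem \cite[Theorem 11]{AS23} concerns \emph{SPE-invariant}
games, in which a subgame perfect equilibrium exists and in each subgame
all such equilibria have the same outcome. Every such game can be reduced
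to a trivial game that contains all its subgame perfect equilibria. The
only earlier proof known to us is theirs. It solves the subgames at the
children of the root, lifts the resulting elimination sequences to the
whole game, shows that they do not interfere, and concatenates them. This
takes four lemmas, three transfinite inductions and two results from
\cite{AS21} on the structure of subgame perfect equilibria.

The proof below needs none of these. Label each node with the equilibrium
outcome of its subgame. Say that a strategy \emph{errs} at a node if it
allows the node to be reached and makes there a move that changes the
label. The whole elimination is then given by one rule:
\begin{quote}
\emph{remove a strategy at stage $\alpha$ if $\alpha$ is the least rank of
a node at which it errs.}
\end{quote}
We thus know in advance which strategies are present at each stage, and
limit stages call for no argument. The dominating strategy, and the
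opponents' strategies against which it does strictly better, are obtained
by the same operation: switching to a fixed equilibrium at the nodes of
low rank. The complete proof consists of Lemma~\ref{lem:val} and
Theorem~\ref{thm:main}. It also bounds the length of the elimination by
the rank of the tree plus one.

The rule has finite ancestors. Deleting the strategies that reach a node
and take there an action rejected by backward induction is Battigalli's
prescription \cite{Bat97}. Clark, Fudenberg and He
\cite[Section 6.2]{CFH22} group strategies by the height of their lowest
departure from backward induction, in games without ties in which nobody
moves twice along a play. What we add is a formulation and a verification
that cope at once with ties, repeated moves and arbitrary ordinal ranks.

Section~\ref{sec:sc} is independent of this proof and deals with the
second theorem \cite[Theorem 23]{AS23}, which establishes Ewerhart's bound
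under an assumption called WD-admissibility. The key two-round lemma and
the final count remain Ewerhart's. The saving is that we need neither the
minimax theorem, nor the preservation of Nash equilibria under
elimination, nor a separate treatment of games with two outcomes. Apt and
Simon ask whether the bound holds for all strictly competitive
well-founded games with finitely many outcomes. We conclude by showing
that it does (Theorem~\ref{thm:all}). This last part is not needed for
either of their theorems.

\section{Preliminaries}

We use the terminology of \cite{AS23}.

\subsection{Strategic games}

In a \emph{strategic game} $H$ each player $i\in\{1,\dots,n\}$ has a set
$H_i$ of strategies and a real payoff function $p_i$ on the set
$H_1\times\dots\times H_n$ of \emph{joint strategies}. We write $s\in H$
when $s$ is a joint strategy of $H$, and use $s_{-i}$ and $H_{-i}$ for the
opponents of $i$. The \emph{outcome} of $s$ is
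$p(s):=(p_1(s),\dots,p_n(s))$, and $H$ is \emph{trivial} if it has exactly
one outcome. A \emph{Nash equilibrium} is a joint strategy from which no
player gains by deviating alone. A \emph{subgame} of $H$ arises by
deleting some strategies.

A strategy $s_i\in H_i$ is \emph{weakly dominated in $H$} by $t_i\in H_i$
if $p_i(s_i,s_{-i})\le p_i(t_i,s_{-i})$ for all $s_{-i}\in H_{-i}$, with
strict inequality at least once.

Let $\rho=(\rho_\alpha,\alpha<\gamma)$ be a sequence of sets of
strategies, indexed by ordinals. For $\beta\le\gamma$ let $H^\beta$ be $H$
with the strategies in $\bigcup_{\alpha<\beta}\rho_\alpha$ deleted. We
write $H\to^\rho H^\gamma$ if for each $\alpha<\gamma$ the game $H^\alpha$
is non-empty and all members of $\rho_\alpha$ are weakly dominated in
$H^\alpha$. This is the recursive definition of \cite{AS23} unfolded. In
particular, at a limit stage $H^\beta$ is the intersection of the earlier
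games.

\subsection{Well-founded games}

An \emph{extensive game} $G$ is played on a rooted tree $T$, which in this
paper is always \emph{well-founded}: it has no infinite path. We denote
the root by $r$ and the set of children of a node $v$ by $C(v)$. Each
non-leaf node $v$ belongs to a player $\turn(v)$, and each leaf $z$
carries an outcome $p(z)\in\mathbb{R}^n$. The \emph{rank} of a node is the
ordinal
\[
\rank(v):=\sup\{\rank(w)+1\mid w\in C(v)\}.
\]
Thus ranks strictly decrease along every path.

A \emph{strategy} of player $i$ selects a child at each node of $i$, and
$S_i$ is the set of these strategies. For a joint strategy $s$ we write
$s(v)$ for the child selected at $v$. Following these selections from the
root gives a finite path $\play(s)$, and $p(s)$ is the outcome at its last
node.\footnote{For a one-node tree \cite{AS23} sets the payoffs to $0$.
Such a game has a single joint strategy, so the theorems hold for it under
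either convention.} This defines the strategic game $\Gamma(G)$.

The \emph{subgame} $G^v$ is the game played on the subtree $T^v$ with the
root $v$, and $s^v$ is the restriction of a (joint) strategy $s$ to it. A
joint strategy $s$ is a \emph{subgame perfect equilibrium}, written
$s\in\spe(G)$, if each $s^v$ is a Nash equilibrium of $\Gamma(G^v)$. In
that case $s^v\in\spe(G^v)$ for all $v$. The game $G$ is
\emph{SPE-invariant} if $\spe(G)\neq\emptyset$ and, for each $v$, all
members of $\spe(G^v)$ have the same outcome.

\section{A preliminary lemma}

Let $G$ be SPE-invariant and fix $\sigma\in\spe(G)$. The \emph{value} of a
node $v$ is the vector $\val(v):=p(\sigma^v)$, with the components
$\val_i(v)$. It is the outcome of every member of $\spe(G^v)$. The only
use of SPE-invariance is to show that equilibrium moves preserve the value
and that a player who changes the value loses by it.

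\begin{lemma}\label{lem:val}
Let $v$ be a node of player $i$ in an SPE-invariant game $G$.
\begin{enumerate}[(i)]
\item If $s\in\spe(G)$, then $\val(s(v))=\val(v)$.
\item If $w\in C(v)$ and $\val(w)\neq\val(v)$, then $\val_i(w)<\val_i(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w=s(v)$ we have $\val(v)=p(s^v)=p(s^w)=\val(w)$.

(ii) Suppose that $\val_i(w)\ge\val_i(v)$. Let $\tau$ be $\sigma^v$ with
the move at $v$ redirected to $w$, so that $p(\tau)=\val(w)$. Player $i$
cannot gain by deviating from $\tau$, as no strategy earns him more than
$\val_i(v)$ against $\tau_{-i}=\sigma^v_{-i}$. Nor can any other player,
as the play still enters $G^w$, where $\sigma^w$ is a Nash equilibrium. In
the proper subgames of $G^v$, $\tau$ agrees with $\sigma$. Hence
$\tau\in\spe(G^v)$, and so $\val(w)=p(\tau)=\val(v)$.
\end{proof}

\section{SPE-invariant games}

Here is \cite[Theorem 11]{AS23}, together with a bound on the length of
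the elimination.

\begin{theorem}\label{thm:main}
Let $G$ be an SPE-invariant well-founded game. Then $\Gamma(G)\to^\rho H$
for a sequence $\rho$ of length $\rank(r)+1$ and a trivial game $H$ such
that $\spe(G)\subseteq H$.
\end{theorem}

\begin{proof}
Say that $s_i\in S_i$ \emph{errs} at a node $v$ of player $i$ if
$\val(s_i(v))\neq\val(v)$ and $v$ lies on $\play(s_i,s_{-i})$ for some
$s_{-i}\in S_{-i}$. Put $\gamma:=\rank(r)+1$. For $\alpha<\gamma$ let
$\rho_\alpha$ consist of the strategies that err at a node of rank
$\alpha$ and at no node of smaller rank. So the game $H^\alpha$ reached at
stage $\alpha\le\gamma$ consists of the strategies that err at no node of
rank $<\alpha$.

By Lemma~\ref{lem:val}(i), $H^\alpha$ contains $\spe(G)$, and also every
strategy that agrees with $\sigma$ at the nodes of rank $<\alpha$.
Moreover,
\begin{equation}\label{eq:key}
\text{if $s\in H^\alpha$ and $\play(s)$ contains a node $u$ of rank
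$<\alpha$, then $p(s)=\val(u)$,}
\end{equation}
because from $u$ on no move of this play changes the value. Taking $u=r$
shows that $H:=H^\gamma$ is trivial.

It remains to show that each $s_i\in\rho_\alpha$ is weakly dominated in
$H^\alpha$. Let $s_i$ err at a node $v$ of rank $\alpha$. Let $t_i$ agree
with $\sigma_i$ at $v$ and at the nodes of rank $<\alpha$, and with $s_i$
elsewhere. Then $t_i\in H^\alpha_i$. Take any $s_{-i}\in H^\alpha_{-i}$.
If $\play(s_i,s_{-i})$ and $\play(t_i,s_{-i})$ coincide, so do the
outcomes. Otherwise the plays part at a node $u$ with $s_i(u)\neq t_i(u)$,
which leaves two cases.

\medskip\noindent
\emph{Case 1.} $\rank(u)<\alpha$. By \eqref{eq:key} both outcomes equal
$\val(u)$.

\medskip\noindent
\emph{Case 2.} $u=v$. The children of $v$ have rank $<\alpha$, so by
\eqref{eq:key} and Lemma~\ref{lem:val}
\[
p_i(s_i,s_{-i})=\val_i(s_i(v))<\val_i(v)=\val_i(\sigma(v))=p_i(t_i,s_{-i}).
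\]

Finally, Case 2 does occur. Choose $s_{-i}\in S_{-i}$ such that $v$ lies
on $\play(s_i,s_{-i})$, and switch it to $\sigma_{-i}$ at the nodes of
rank $<\alpha$. This puts it in $H^\alpha_{-i}$. The nodes preceding $v$
have rank $>\alpha$, so both plays reach $v$, and there they part.
\end{proof}

\begin{example}
In the infinite centipede game of \cite[Example 12]{AS23} the first move
selects one of infinitely many finite centipede games, each with the value
$(1,0)$. So no strategy errs at the root, and all other nodes have finite
rank. Hence $H^\omega$ is already trivial. The sequence constructed in
\cite{AS23} for this game is longer than $\omega$, but we see that
$\omega$ rounds suffice.
\end{example}

\section{Strictly competitive extensive games}\label{sec:sc}

Throughout this section $G$ is a two-player game with finitely many
outcomes, and $j$ denotes the opponent of $i$. We assume that $G$ is
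\emph{strictly competitive}: for all outcomes $c$ and $d$, $c_1\ge d_1$
iff $c_2\le d_2$. In particular, the payoff of one player determines the
outcome. We write $(x,y)$ for the joint strategy formed by $x\in S_i$ and
$y\in S_j$.

Let $\Gamma^0:=\Gamma(G)$, and obtain $\Gamma^{k+1}$ by deleting all
strategies that are weakly dominated in $\Gamma^k$. The game $G$ is
\emph{WD-admissible} if in every subgame of $\Gamma(G)$ each weakly
dominated strategy is weakly dominated by an undominated one.

\subsection{Preliminary results}

For $x,x'\in S_i$ write $x\le_k x'$ if $p_i(x,y)\le p_i(x',y)$ for all
$y\in\Gamma^k_j$, and $x<_k x'$ if moreover one of these inequalities is
strict. Clearly $x\le_k x'$ implies $x\le_{k+1}x'$. We use
WD-admissibility only through the following property, which also appears
in \cite[Lemma 16]{AS23}:
\begin{equation}\tag{$P_k$}
\text{for each $i$ and $x\in S_i$ there is $x'\in\Gamma^k_i$ with
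$x\le_k x'$.}
\end{equation}

\begin{note}\label{note:P}\leavevmode
\begin{enumerate}[(i)]
\item If $G$ is WD-admissible, then $(P_k)$ holds for all $k$.
\item Assume $(P_k)$. Then $\Gamma^k$ is non-empty, and if $x<_k x'$ for
some $x'\in S_i$, then $x\notin\Gamma^{k+1}_i$.
\end{enumerate}
\end{note}

\begin{proof}
(i) $(P_0)$ is obvious. The strategy $x'$ provided by $(P_k)$ either lies
in $\Gamma^{k+1}_i$ or is weakly dominated in $\Gamma^k$ by a member of
$\Gamma^{k+1}_i$. This gives $(P_{k+1})$.

(ii) The first claim is clear. For the second, take $x''\in\Gamma^k_i$
with $x'\le_k x''$. Then $x<_k x''$, so $x$ is either absent from
$\Gamma^k$ or weakly dominated in it.
\end{proof}

In this section we define $\val$ and $\sigma$ by recursion on the rank.
For a leaf $z$ put $\val(z):=p(z)$. At a node $v$ of player $i$ let
$\sigma(v)$ be a child with the largest $\val_i$, which exists since there
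are finitely many outcomes, and put $\val(v):=\val(\sigma(v))$. The moves
of $\sigma_i$ preserve $\val_i$. The moves of player $j$ cannot raise
$\val_j$, so they cannot lower $\val_i$.

For $x\in S_i$ and any node $v$, let $x[v]$ agree with $\sigma_i$ on $T^v$
and with $x$ elsewhere. By the above, for all $y\in S_j$,
\begin{equation}\label{eq:switch}
\begin{aligned}
p_i(x[v],y)&=p_i(x,y) &&\text{if $\play(x,y)$ avoids $v$,}\\
p_i(x[v],y)&\ge\val_i(v) &&\text{if $\play(x,y)$ contains $v$.}
\end{aligned}
\end{equation}

\subsection{A bound on IEWDS}

Part (ii) of the next lemma is a form of Lemma 1 of \cite{Ewe02}.

\begin{lemma}\label{lem:two}
Assume $(P_k)$ for all $k$. Fix $k$ and $i$, and let $M$ be the largest
payoff of player $i$ in $\Gamma^k$.
\begin{enumerate}[(i)]
\item If $(x,y)\in\Gamma^{k+1}$ and $\play(x,y)$ contains a node $w$ with
$\val_i(w)\ge M$, then $p_i(x,y)=M$.
\item Either $\Gamma^{k+1}$ is trivial, or no joint strategy of
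$\Gamma^{k+2}$ pays $M$ to player $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Against $\Gamma^k_j$ the strategy $x$ earns at most $M$, so
$x\le_k x[w]$ by \eqref{eq:switch}. If $p_i(x,y)<M$, then $x<_k x[w]$,
contrary to Note~\ref{note:P}(ii).

(ii) If $\val_i(r)\ge M$, then $\Gamma^{k+1}$ is trivial by (i). So let
$\val_i(r)<M$ and suppose that $p_i(x,y)=M$ for some
$(x,y)\in\Gamma^{k+2}$. Then $\play(x,y)$ has consecutive nodes $v,w$ with
$\val_i(v)<M\le\val_i(w)$. Player $i$ cannot raise $\val_i$, so $v$
belongs to $j$ and $y(v)=w$.

Take any $x'\in\Gamma^{k+1}_i$. If $\play(x',y)$ avoids $v$, then $y$ and
$y[v]$ earn the same against $x'$. Otherwise this play contains $w$, so
$p_i(x',y)=M>\val_i(v)$ by (i). Strict competitiveness and
\eqref{eq:switch}, applied to player $j$, then give
\[
p_j(x',y)<\val_j(v)\le p_j(x',y[v]).
\]
The second case occurs for $x'=x$. Hence $y<_{k+1}y[v]$, contrary to
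Note~\ref{note:P}(ii).
\end{proof}

We obtain \cite[Theorem 23]{AS23} by Ewerhart's count.

\begin{theorem}\label{thm:sc}
Let $G$ be a strictly competitive well-founded game with at most $m$
outcomes. If $(P_k)$ holds for all $k$, in particular if $G$ is
WD-admissible, then $\Gamma^{m-1}$ is trivial.
\end{theorem}

\begin{proof}
All games $\Gamma^k$ are non-empty. We show by induction on $m$ that, for
all $k$, if $\Gamma^k$ has at most $m$ outcomes, then $\Gamma^{k+m-1}$ is
trivial. This is clear if $m=1$, and also if $m\ge2$ and $\Gamma^{k+1}$ is
trivial. In the remaining case $\Gamma^k$ is not trivial, so its best
outcomes for the two players differ. By Lemma~\ref{lem:two}(ii) both are
absent from $\Gamma^{k+2}$. So this game has at least one and at most
$m-2$ outcomes, and the induction hypothesis applies to it.
\end{proof}

\subsection{Dropping WD-admissibility}

Finitely many outcomes do not imply WD-admissibility. Let player 1 choose
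a natural number $a$, after which player 2 chooses between the outcomes
$(0,0)$ and $(1,-1)$. Keep for player 2 only the strategies of the form
`choose $(1,-1)$ iff $a\ge b$'. Then each $a$ is weakly dominated by
$a+1$, as in \cite[Example 15]{AS23}.

We show that such threshold families cannot arise as the sets
$\Gamma^k_j$. The first lemma is an elementary instance of the composition
method of Feferman and Vaught \cite{FV59} and Shelah \cite{She75}. In a
similar spirit, Berwanger \cite{Ber07} described the stages of IEWDS by
automata, for regular games on finite graphs.

\begin{lemma}\label{lem:mix}
Let $v$ be a node of player $i$, let $W\subseteq C(v)$, and let $U$ be the
set of nodes of the trees $T^w$, $w\in W$. Each $\Gamma^k_j$ is a union of
finitely many sets $R$ with the following property: if $y,y'\in R$, then
the strategy that agrees with $y$ on $U$ and with $y'$ elsewhere is in
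$R$.
\end{lemma}

\begin{proof}
Identify a strategy with the set of nodes it selects. Call a condition on
finitely many sets of nodes \emph{inner} if it depends only on their parts
in $U$, and \emph{outer} if it depends only on their parts outside $U$.
Call it \emph{split} if it is a finite Boolean combination of inner and
outer conditions. Equivalently, it is a finite disjunction of conditions
$I\wedge O$, with $I$ inner and $O$ outer. The two parts of a set $X$ can
be chosen independently, so $\exists X\,(I\wedge O)$ is equivalent to
$(\exists X\,I)\wedge(\exists X\,O)$. Hence split conditions are closed
under quantifiers, as well as under Boolean operations.

The condition $X\in S_l$ is split. It says that $X$ consists of children
of the nodes of player $l$, exactly one for each such node. The children
of a node other than $v$ lie all in $U$ or all outside $U$. So apart from
the count at $v$ this is of the form $I\wedge O$. The count at $v$, needed
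when $l=i$, asks for one child in $U$ and none outside, or the reverse.

Strategies $X,Y$ of the two players yield the outcome $c$ iff, for some
leaf $z$ with $p(z)=c$, the set $X\cup Y$ contains all nodes other than
$r$ on the path to $z$. This too is split. The existence of such a $z$
outside $U$ is an outer condition. Its existence in $U$ is the conjunction
of an outer condition, about the path to $v$, and an inner one, about a
path from $W$ to a leaf.

As there are finitely many outcomes, comparisons of payoffs are split. By
induction on $k$, so are the conditions $X\in\Gamma^k_l$. Write
$X\in\Gamma^k_j$ as a finite disjunction of conditions $I\wedge O$, and
let each disjunct define a set $R$. If $y,y'\in R$, then
$(y\cap U)\cup(y'\setminus U)\in R$. Since $v$ is not a node of $j$, this
is the required strategy.
\end{proof}

An element of a preordered set is \emph{maximal} if no element is strictly
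above it.

\begin{lemma}\label{lem:max}
For all $k$, $i$ and $x\in S_i$ there is a $\le_k$-maximal $x'\in S_i$
with $x\le_k x'$.
\end{lemma}

\begin{proof}
For a node $v$ let $Y_v$ be the set of $y\in\Gamma^k_j$ that move towards
$v$ at all nodes of $j$ preceding $v$. For strategies $x,x'$ of player $i$
in $G^v$ write $x\preceq_v x'$ if $p_i(x,y^v)\le p_i(x',y^v)$ for all
$y\in Y_v$. Thus $\preceq_r$ is $\le_k$. We show by induction on
$\rank(v)$ that each strategy of $i$ in $G^v$ lies below a
$\preceq_v$-maximal one. For leaves there is nothing to prove.

\medskip\noindent
\emph{Case 1.} $\turn(v)=j$. Here $Y_w=\{y\in Y_v\mid y(v)=w\}$ for
$w\in C(v)$. A strategy of $i$ in $G^v$ is a family $(x^w)_{w\in C(v)}$,
and $\preceq_v$ is the product of the preorders $\preceq_w$. So it
suffices to apply the induction hypothesis to each $x^w$.

\medskip\noindent
\emph{Case 2.} $\turn(v)=i$. Here $Y_w=Y_v$ for $w\in C(v)$, so two
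strategies that select $w$ at $v$ compare as their restrictions do under
$\preceq_w$. Call $x$ \emph{locally maximal} if $x^w$ is
$\preceq_w$-maximal for $w=x(v)$. By the induction hypothesis each
strategy lies below a locally maximal one. So if the claim fails, there is
an infinite strictly increasing chain $x_0\prec_v x_1\prec_v\cdots$ of
locally maximal strategies. By local maximality the children $w_a:=x_a(v)$
are pairwise distinct.

For each $a$ choose $y_a\in Y_v$ with
$p_i(x_{2a},y_a^v)<p_i(x_{2a+1},y_a^v)$. Apply Lemma~\ref{lem:mix} to
$W=\{w_0,w_2,w_4,\dots\}$. There are finitely many sets $R$ and finitely
many payoffs. So for some $a<b$ the strategies $y_a$ and $y_b$ lie in the
same $R$ and $p_i(x_{2a},y_a^v)=p_i(x_{2b},y_b^v)$. Let $y$ agree with
$y_b$ on $U$ and with $y_a$ elsewhere. Then $y\in Y_v$. As $w_{2b}\in W$
and $w_{2a+1}\notin W$,
\[
p_i(x_{2b},y^v)=p_i(x_{2b},y_b^v)=p_i(x_{2a},y_a^v)
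<p_i(x_{2a+1},y_a^v)=p_i(x_{2a+1},y^v).
\]
This contradicts $x_{2a+1}\preceq_v x_{2b}$.
\end{proof}

\begin{theorem}\label{thm:all}
For every strictly competitive well-founded game with at most $m$
outcomes, $\Gamma^{m-1}$ is trivial.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sc}, and since $(P_0)$ is obvious, it suffices to
derive $(P_{k+1})$ from $(P_k)$. Given $x\in S_i$, Lemma~\ref{lem:max} and
$(P_k)$ provide $x\le_k x'\le_k x''$ with $x'$ maximal and
$x''\in\Gamma^k_i$. Then $x''$ is maximal as well, so
$x''\in\Gamma^{k+1}_i$, and $x\le_{k+1}x''$.
\end{proof}

This includes the case of strictly competitive games in which all but
finitely many leaves have the same outcome \cite[Corollary 25]{AS23}.

\end{document}
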